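# Strong duality at infinity in cone constrained nonconvex optimization: a Slater-free characterization in separable or reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Mastroeni characterized strong duality for cone constrained nonconvex problems by a quasi relative interior condition, assuming a generalized Slater condition. We remove that assumption by allowing multipliers to take infinite values. A problem with finite value has *strong duality at infinity* if it has no duality gap and some maximizing sequence of its usual Lagrangian dual converges pointwise in $[-\infty,+\infty]$. When the constraint space is a reflexive Banach space, we prove that this holds exactly when a canonical section of the closed convexified image satisfies the quasi relative interior condition. This equivalence fails in every nonreflexive Banach space. For all separable Banach spaces we obtain an exact criterion in the bidual. Under the Slater condition, ordinary strong duality and the earlier theorem are recovered. We give an application to a class of nonconvex variational problems with compact control set.

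**Key words.** Quasi relative interior, strong duality, nonconvex optimization, facial reduction, reflexivity.

## 1 Introduction

This paper studies in what sense a Lagrangian dual problem can be solved when no constraint qualification is available.

Let $Y$ be a real Hausdorff locally convex space, $P\subseteq Y$ a closed convex cone and $C$ a nonempty set. For arbitrary maps $f:C\to\mathbb R$ and $g:C\to Y$, consider

$$\mu\doteq\inf\{f(x):\ x\in C,\ g(x)\in-P\}\tag{1.1}$$

and its dual

$$\nu\doteq\sup_{\xi\in P^*}q(\xi),\qquad q(\xi)\doteq\inf_{x\in C}\,[f(x)+\langle\xi,g(x)\rangle].\tag{1.2}$$

We assume throughout that $\mu$ is finite. Strong duality means that $q(\xi)=\mu$ for some $\xi\in P^*$. Put $F\doteq(f,g)$ and

$$\mathcal E_\mu\doteq F(C)-\mu(1,0)+(\mathbb R_+\times P).$$

The main theorem of Flores-Bazán and Mastroeni [9, Theorems 3.5 and 3.6] assumes the Slater condition

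$$0\in\operatorname{qri}\operatorname{co}(g(C)+P),\tag{1.3}$$

and states that strong duality is then equivalent to

$$(0,0)\notin\operatorname{qri}[\operatorname{cone}(\operatorname{co}\mathcal E_\mu)].\tag{1.4}$$

It extends a convex result of Boţ, Csetnek and Wanka [5]; see [4, 22] for refinements. Hypothesis (1.3) cannot just be deleted: when it fails, (1.4) holds for every objective.

Several approaches dispense with (1.3). Facial reduction [3] restricts the problem to a face; see [17] for recent developments. Lexicographic separation [14, 10] works in arbitrary vector spaces, with functionals that need not be continuous. Sequential multiplier rules [18, 13] provide multipliers that need not converge. The recent finite dimensional criterion of [16] uses the sharp augmented Lagrangian and amounts to calmness.

We keep the dual problem (1.2) unchanged. Call $(\xi_n)\subseteq P^*$ an *optimal sequence* if $q(\xi_n)\to\mu$. We say that (1.1) has *strong duality at infinity* if, for some optimal sequence,

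$$\Lambda(y)\doteq\lim_n\langle\xi_n,y\rangle\quad\text{exists in }[-\infty,+\infty]\text{ for every }y\in Y.\tag{1.5}$$

The limit acts as a multiplier: it is nonnegative on $P$, and $\mu=\inf_C(f+\Lambda\circ g)$.

This mode of convergence comes from the astral space of Dudík, Schapire and Telgarsky [7]. Its limits are the extended linear functions studied in finite dimension by Waggoner [19]. In $\mathbb R^m$ every sequence has a subsequence satisfying (1.5), by [7], so a zero duality gap suffices. This is false already in $\ell^2$ (Example 4.4).

Let $\mathcal A\doteq\overline{\operatorname{co}}\,\mathcal E_\mu$ and let $D$ be its projection on $Y$. There is a largest closed subspace $S$ with $\overline{\operatorname{cone}}(D\cap S)=S$. We replace (1.4) by

$$(0,0)\notin\operatorname{qri}[\mathcal A\cap(\mathbb R\times S)].\tag{1.6}$$

Without convexity or any constraint qualification, we prove the following.

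- If $Y$ is a reflexive Banach space, (1.6) is equivalent to strong duality at infinity. Among Banach spaces, this equivalence characterizes reflexivity (Theorem 3.5).
- If $Y$ is a separable or reflexive Banach space, a condition in the bidual characterizes strong duality at infinity. When it fails, every optimal sequence is unbounded both above and below at some point of $Y$ (Theorem 3.4).
- In every Hausdorff locally convex space, (1.6) characterizes the existence of a lexicographic multiplier for $\mathcal A$ (Theorem 3.2). Under (1.3), this gives back the theorem of [9].

The third statement is a transfinite form of facial reduction. The first two are the main contribution and, to our knowledge, are new in infinite dimension.

Section 2 collects notation and preliminary facts, and Section 3 proves the main results. Section 4 compares them with earlier work and shows the role of the hypotheses. Section 5 treats a nonconvex variational problem.

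## 2 Notation and preliminary results

We write $\operatorname{cone}A=\bigcup_{t\ge0}tA$. The positive polar and the annihilator of $A\subseteq Y$ in $Y^*$ are $A^*$ and $A^\perp$. A point $a$ of a convex set $A$ belongs to $\operatorname{qri}A$ if $\overline{\operatorname{cone}}(A-a)$ is a linear subspace [2].

If $M$ is a closed subspace of a Banach space $Y$, then $\|\xi\|_M$ is the norm of $\xi|_M$, and $M^{\perp\perp}$ is the annihilator of $M^\perp$ in $Y^{**}$. Since $\|\xi\|_M=\operatorname{dist}(\xi,M^\perp)$,

$$|\langle\xi,y\rangle|\le\|\xi\|_M\|y\|,\qquad\forall\,\xi\in Y^*,\ \forall\,y\in M^{\perp\perp}.\tag{2.1}$$

We use the following case of the minimax theorem.

**Theorem 2.1** ([8]). *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space, and $L$ a nonempty convex subset of a vector space. If $\Phi:K\times L\to\mathbb R$ is affine in each variable and continuous in the first, then*

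$$\min_K\sup_L\Phi=\sup_L\min_K\Phi,\qquad\max_K\inf_L\Phi=\inf_L\max_K\Phi.$$

For a family $(\lambda_\alpha)_{\alpha<\theta}$ in $Y^*$, indexed by ordinals, put

$$Y_\alpha\doteq\bigcap_{\beta<\alpha}\ker\lambda_\beta\quad(\alpha\le\theta),\qquad Y_0=Y.$$

Together with one more functional $\lambda_\theta\in Y^*$, the family defines a *lexicographic functional* $\Lambda$. On $Y_\theta$ we set $\Lambda=\lambda_\theta$. For $y\notin Y_\theta$ we set $\Lambda(y)=\pm\infty$, with the sign of the first nonzero $\langle\lambda_\alpha,y\rangle$.

**Lemma 2.2.** *Assign to each closed subspace $M\subseteq Y$ a set $N(M)\subseteq Y^*$, so that $M_1\subseteq M_2$ implies $N(M_2)\subseteq N(M_1)$. Then there is a family $(\lambda_\alpha)_{\alpha<\theta}$ with $\lambda_\alpha\in N(Y_\alpha)$ such that $Y_\theta$ is the largest closed subspace $M$ satisfying $N(M)\subseteq M^\perp$. If $Y$ is a separable Banach space, $\theta$ can be taken countable.*

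*Proof.* Choose $\lambda_\alpha\in N(Y_\alpha)\setminus Y_\alpha^\perp$ recursively, for as long as possible. The subspaces $Y_\alpha$ decrease strictly, so the recursion stops at some $\theta$, and $N(Y_\theta)\subseteq Y_\theta^\perp$.

Suppose $N(M)\subseteq M^\perp$. If $M\subseteq Y_\alpha$ and $\alpha<\theta$, then $\lambda_\alpha\in N(M)\subseteq M^\perp$. Transfinite induction gives $M\subseteq Y_\theta$.

If $Y$ has a countable base, choose for each $\alpha<\theta$ a basic open set that meets $Y_\alpha$ and misses $Y_{\alpha+1}$. These sets are distinct, so $\theta$ is countable. □

A sequence $(\xi_n)\subseteq Y^*$ is *nonoscillating* if, for each $y\in Y$, the sequence $\langle\xi_n,y\rangle$ is bounded above or bounded below. The category argument of Banach and Steinhaus, applied twice, turns this pointwise property into norm convergence of directions.

**Lemma 2.3.** *Let $Y$ be a Banach space, $(\xi_n)$ a nonoscillating sequence, and $M$ a closed subspace such that $s_n\doteq\|\xi_n\|_M$ is unbounded. Then there is $\lambda\in Y^*\setminus M^\perp$ such that, along a subsequence,*

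$$s_n\to+\infty,\qquad\|\xi_n/s_n-\lambda\|_M\to0.$$

*Proof.* Let $W$ be any closed subspace. The closed sets

$$H_k\doteq\{y\in W:\ \langle\xi_n,y\rangle\ge-k\ \ \forall n\},\qquad k\in\mathbb N,$$

and their negatives cover $W$. By Baire's theorem, some $H_k$ contains a ball of $W$. After rescaling and enlarging $k$, we may take the radius to be $1$. If $w\in W$ is the center, then

$$\|\xi_n\|_W\le\langle\xi_n,w\rangle+k,\qquad\forall n.\tag{2.2}$$

Pass to a subsequence with $0<s_n\to+\infty$. Let $\phi$ be a weak* cluster point of the unit functionals $\phi_n\doteq\xi_n|_M/s_n$. By (2.2) with $W=M$, there is $w_0\in M$ with $\langle\phi,w_0\rangle\ge1$. By (2.2) with $W=\ker\phi$, there are $w_1\in\ker\phi$ and $k_1$ with

$$\|\phi_n\|_{\ker\phi}\le\langle\phi_n,w_1\rangle+k_1/s_n.$$

Along a further subsequence, $\langle\phi_n,w_0\rangle\to\langle\phi,w_0\rangle$ and $\langle\phi_n,w_1\rangle\to0$. Hence $\phi_n\to\phi$ in norm on the topological direct sum $M=\ker\phi\oplus\mathbb Rw_0$. Any continuous linear extension $\lambda$ of $\phi$ has the required properties. □

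## 3 Lagrangian duality without Slater conditions: main results

Every feasible $x$ gives a point $(f(x)-\mu,0)\in\mathcal E_\mu$. Therefore $(0,0)\in\mathcal A$. Moreover $\mathcal A+(\mathbb R_+\times P)=\mathcal A$. A linear functional bounded below on $P$ belongs to $P^*$, so for $\xi\in Y^*$ and $\varepsilon\ge0$,

$$\big[\,\xi\in P^*\text{ and }q(\xi)\ge\mu-\varepsilon\,\big]\iff u+\langle\xi,y\rangle\ge-\varepsilon,\quad\forall\,(u,y)\in\mathcal A.\tag{3.1}$$

When $Y$ is a Banach space, let $\widehat{\mathcal A}$ be the weak* closure of $\mathcal A$ in $\mathbb R\times Y^{**}$, and let $\widehat D$ be its projection on $Y^{**}$. The inequality in (3.1) extends to $\widehat{\mathcal A}$.

**Definition 3.1.** The *Slater subspace* $S$ is the subspace given by Lemma 2.2 for $N(M)\doteq(D\cap M)^*$. When $Y$ is a Banach space, $T$ is the subspace given by the same lemma for

$$\widehat N(M)\doteq\{\lambda\in Y^*:\ \langle\lambda,y\rangle\ge0\ \ \forall y\in\widehat D\cap M^{\perp\perp}\}.$$

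We set $\mathcal A_S\doteq\mathcal A\cap(\mathbb R\times S)$ and $\widehat{\mathcal A}_T\doteq\widehat{\mathcal A}\cap(\mathbb R\times T^{\perp\perp})$.

By the bipolar theorem, $N(M)\subseteq M^\perp$ means $\overline{\operatorname{cone}}(D\cap M)=M$. Thus $S$ is the subspace described in the introduction. Since $\widehat N(M)\subseteq N(M)$, we have $S\subseteq T$. If $Y$ is reflexive, then $S=T$ and $\mathcal A_S=\widehat{\mathcal A}_T$.

We begin with the meaning of (1.6) in a general space.

**Theorem 3.2.** *Let $Y$ be a Hausdorff locally convex space and $\mu$ finite. The following are equivalent:*

(a) *some lexicographic functional $\Lambda$ satisfies $u+\Lambda(y)\ge0$ on $\mathcal A$;*

(b) *some $\lambda\in Y^*$ satisfies $u+\langle\lambda,y\rangle\ge0$ on $\mathcal A_S$;*

(c) $(-1,0)\notin\overline{\operatorname{cone}}\,\mathcal A_S$;

(d) $(0,0)\notin\operatorname{qri}\mathcal A_S$.

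*Proof.* (a)⇒(b): Since $\Lambda>-\infty$ on $D$, each $\lambda_\alpha$ with $\alpha<\theta$ is nonnegative on $D\cap Y_\alpha$. If $S\subseteq Y_\alpha$, it follows that $\lambda_\alpha\in N(S)\subseteq S^\perp$. By induction $S\subseteq Y_\theta$, and we take $\lambda=\lambda_\theta$.

(b)⇒(a): Take the family of Lemma 2.2, for which $Y_\theta=S$, and put $\lambda_\theta=\lambda$. Then $\Lambda=\lambda$ on $S$ and $\Lambda=+\infty$ on $D\setminus S$.

(b)⇔(c): This is the separation of the point $(-1,0)$ from the closed convex cone $\mathcal K\doteq\overline{\operatorname{cone}}\,\mathcal A_S$.

(c)⇔(d): We have $(1,0)\in\mathcal K$. So if $\mathcal K$ is a subspace, it contains $(-1,0)$. Conversely, if $(-1,0)\in\mathcal K$, then $\mathcal K\supseteq\mathbb R\times(D\cap S)$, and hence $\mathcal K=\mathbb R\times S$. □

The functionals $\lambda_\alpha$ above need not belong to $P^*$. The next lemma leads back to feasible points of (1.2). It is in the spirit of the qualification-free calculus of Hiriart-Urruty and Phelps [11]. For a Banach space $Y$, put

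$$B\doteq\{(u,y)\in\mathcal A:\ |u|+\|y\|\le1\}.$$

**Lemma 3.3.** *Let $Y$ be a Banach space and $\varepsilon>0$.*

(a) *Let $M$ be a closed subspace, $\lambda\in Y^*$ and $\gamma,\kappa\ge0$. Assume that*

$$\gamma u+\langle\lambda,y\rangle+\kappa\|y\|\ge0\quad\text{on }\widehat{\mathcal A}\cap(\mathbb R\times M^{\perp\perp}).$$

*Then there are $\sigma\in Y^*$ with $\|\sigma\|\le\kappa$ and $\eta\in M^\perp$ such that $\gamma u+\langle\lambda+\sigma+\eta,y\rangle\ge-\varepsilon$ on $B$.*

(b) *Let $\varepsilon<1$ and let $\ell\in Y^*$ satisfy $u+\langle\ell,y\rangle\ge-\varepsilon$ on $B$. Then there are $\rho\in\mathbb R$ and $r\in Y^*$, with $|\rho|\le\varepsilon$ and $\|r\|\le\varepsilon$, such that*

$$\xi\doteq\frac{\ell+r}{1+\rho}\in P^*,\qquad q(\xi)\ge\mu-\frac{\varepsilon}{1-\varepsilon}.$$

*Proof.* (a): The set $\widehat B\doteq\{(u,y)\in\widehat{\mathcal A}:|u|+\|y\|\le1\}$ is convex and weak* compact, and it contains $B$. For $(u,y)\in\widehat B$, consider

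$$\sup\{\gamma u+\langle\lambda+\sigma+\eta,y\rangle:\ \|\sigma\|\le\kappa,\ \eta\in M^\perp\}.$$

This equals $+\infty$ if $y\notin M^{\perp\perp}$, and $\gamma u+\langle\lambda,y\rangle+\kappa\|y\|\ge0$ otherwise. Theorem 2.1 gives the assertion.

(b): The set $\mathcal A$ is convex and contains the origin. Dividing $(u,y)\in\mathcal A$ by $1+|u|+\|y\|$ therefore gives a point of $B$. Hence

$$u+\langle\ell,y\rangle+\varepsilon(|u|+\|y\|)\ge-\varepsilon\quad\text{on }\mathcal A.$$

Apply Theorem 2.1 to the weak* compact set $\{(\rho,r):|\rho|\le\varepsilon,\ \|r\|\le\varepsilon\}$ and the convex set $\mathcal A$. We obtain a pair $(\rho,r)$ with

$$(1+\rho)u+\langle\ell+r,y\rangle\ge-\varepsilon\quad\text{on }\mathcal A.$$

Divide by $1+\rho$ and use (3.1). □

We can now prove the first main result.

**Theorem 3.4.** *Let $Y$ be a separable or reflexive Banach space and $\mu$ finite. The following are equivalent:*

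(a) *problem (1.1) has strong duality at infinity;*

(b) *there is a nonoscillating optimal sequence;*

(c) *there is an optimal sequence with $\sup_n\|\xi_n\|_T<+\infty$;*

(d) *$(-1,0)\notin\overline{\operatorname{cone}}\,\widehat{\mathcal A}_T$, where the closure is taken in norm.*

*If these hold and $Y$ is separable, the limit (1.5) can be chosen to be finite exactly on $T$. The implications (a)⇒(b)⇒(c)⇒(d) hold in every Banach space.*

*Proof.* (a)⇒(b) is immediate.

(b)⇒(c): Let $(\xi_n)$ be optimal and nonoscillating. After discarding finitely many terms, (3.1) gives numbers $\varepsilon_n\to0$ with

$$u+\langle\xi_n,y\rangle\ge-\varepsilon_n\quad\text{on }\widehat{\mathcal A}.\tag{3.2}$$

Suppose that $s_n=\|\xi_n\|_T$ is unbounded. Take the subsequence and the functional $\lambda\notin T^\perp$ of Lemma 2.3. Dividing (3.2) by $s_n$ and using (2.1), we get $\langle\lambda,y\rangle\ge0$ for all $(u,y)\in\widehat{\mathcal A}_T$. Thus $\lambda\in\widehat N(T)\subseteq T^\perp$, a contradiction.

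(c)⇒(d): Put $\kappa=\sup_n\|\xi_n\|_T$. By (3.2) and (2.1),

$$u+\kappa\|y\|\ge0\quad\text{on }\widehat{\mathcal A}_T.\tag{3.3}$$

This inequality defines a closed cone that does not contain $(-1,0)$.

(d)⇒(a): We proceed in four steps.

*Step 1: approximate multipliers.* Inequality (3.3) holds for some $\kappa\ge0$. Otherwise there would be points $(u_k,y_k)\in\widehat{\mathcal A}_T$ with $u_k<-k\|y_k\|$, and then $(u_k,y_k)/|u_k|\to(-1,0)$.

By Lemma 3.3(a), there are $\sigma_n\in Y^*$ with $\|\sigma_n\|\le\kappa$ and $\eta_n\in T^\perp$ such that

$$u+\langle\sigma_n+\eta_n,y\rangle\ge-1/n\quad\text{on }B.\tag{3.4}$$

Since $Y$ is separable or reflexive, we may pass to a subsequence along which $(\sigma_n)$ converges weak*. This preserves (3.4).

Let $(\lambda_\alpha)_{\alpha<\theta}$ be the family of Lemma 2.2 for $\widehat N$, so that $Y_\theta=T$. Apply Lemma 3.3(a) with $M=Y_\alpha$, $\lambda=\lambda_\alpha$ and $\gamma=\kappa=0$. For each $\alpha<\theta$ and $k\ge1$ we obtain

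$$\zeta_{\alpha,k}\in\lambda_\alpha+Y_\alpha^\perp,\qquad\langle\zeta_{\alpha,k},y\rangle\ge-1/k\quad\forall\,(u,y)\in B.\tag{3.5}$$

*Step 2: a countable subfamily.* We claim that there is a countable set $I\subseteq[0,\theta)$ such that, with

$$Z_\alpha\doteq\{y\in Y:\ \langle\lambda_\beta,y\rangle=0\ \ \forall\beta\in I,\ \beta<\alpha\},$$

we have

$$\eta_n=0\text{ on }Z_\theta\ \ (n\ge1),\qquad\zeta_{\alpha,k}=\lambda_\alpha\text{ on }Z_\alpha\ \ (\alpha\in I,\ k\ge1).\tag{3.6}$$

If $Y$ is separable, take $I=[0,\theta)$. Then $Z_\alpha=Y_\alpha$ and $Z_\theta=T$.

If $Y$ is reflexive, $Y_\alpha^\perp$ is the norm closed span of $\{\lambda_\beta:\beta<\alpha\}$. So for each $\alpha<\theta$ there is a countable set $J_\alpha\subseteq[0,\alpha)$ such that all the differences $\zeta_{\alpha,k}-\lambda_\alpha$ lie in $\overline{\operatorname{span}}\{\lambda_\beta:\beta\in J_\alpha\}$. Choose $J_\theta$ in the same way for the $\eta_n$. Let $I$ be the smallest set that contains $J_\theta$ and contains $J_\alpha$ whenever $\alpha\in I$. It is countable and satisfies (3.6).

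*Step 3: a convergent sequence.* Write $I$ as an increasing union of finite sets $I_n$ with $|I_n|\le n$. Fix $n$ and list $I_n$ in decreasing order, $\alpha_1>\dots>\alpha_m$. Starting from $h_0=\sigma_n+\eta_n$, define for $j=1,\dots,m$

$$t_j\doteq n(1+\|h_{j-1}\|),\qquad k_j\doteq\lceil n^2t_j\rceil,\qquad h_j\doteq h_{j-1}+t_j\zeta_{\alpha_j,k_j}.$$

Put $\ell_n\doteq h_m$. By (3.4) and (3.5),

$$u+\langle\ell_n,y\rangle\ge-\frac1n-\frac m{n^2}\ge-\frac2n\quad\text{on }B.\tag{3.7}$$

If $y\in Z_\theta$, then (3.6) gives $\langle\ell_n,y\rangle=\langle\sigma_n,y\rangle$, which has a finite limit.

If $y\notin Z_\theta$, let $\alpha$ be the least element of $I$ with $\langle\lambda_\alpha,y\rangle\ne0$. For all large $n$ we have $\alpha=\alpha_j\in I_n$, where $j$ depends on $n$. By (3.6), the terms added after step $j$ vanish at $y$, and

$$\langle\ell_n,y\rangle=\langle h_{j-1},y\rangle+t_j\langle\lambda_\alpha,y\rangle.$$

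Consequently,

$$\left|\frac{\langle\ell_n,y\rangle}{t_j}-\langle\lambda_\alpha,y\rangle\right|\le\frac{\|y\|}n.$$

Since $t_j\ge n$, the sequence $\langle\ell_n,y\rangle$ tends to $\pm\infty$, with the sign of $\langle\lambda_\alpha,y\rangle$.

*Step 4: dual feasibility.* For $n\ge3$, apply Lemma 3.3(b) to (3.7). We obtain an optimal sequence $\xi_n=(\ell_n+r_n)/(1+\rho_n)$ with $\rho_n\to0$ and $\|r_n\|\to0$. It has the same pointwise limits as $(\ell_n)$, and these are finite exactly on $Z_\theta$. □

The second main result determines when the quasi relative interior condition itself is the right criterion. We need James's theorem [12] (see also [1]): if a Banach space $Y$ is not reflexive, there are bounded sequences $(e_i)_{i\ge0}\subseteq Y$ and $(\phi_n)_{n\ge0}\subseteq Y^*$ with

$$\langle\phi_n,e_i\rangle=1\ \text{ if }n\le i,\qquad\langle\phi_n,e_i\rangle=0\ \text{ if }n>i.\tag{3.8}$$

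**Theorem 3.5.** *For a Banach space $Y$, the following are equivalent:*

(a) *$Y$ is reflexive;*

(b) *for every problem (1.1) with constraint space $Y$ and finite value, strong duality at infinity holds if and only if $(0,0)\notin\operatorname{qri}\mathcal A_S$.*

*In every Banach space, the existence of a nonoscillating optimal sequence implies $(0,0)\notin\operatorname{qri}\mathcal A_S$.*

*Proof.* The last assertion follows from Theorems 3.4 and 3.2, because $\mathcal A_S\subseteq\widehat{\mathcal A}_T$. The same theorems give (a)⇒(b), because the two sets coincide when $Y$ is reflexive.

Suppose that $Y$ is not reflexive, and take the sequences in (3.8). Let $Z\doteq\overline{\operatorname{span}}\{e_i:i\ge1\}$. The functional $\phi_0-\phi_1$ shows that $e_0\notin Z$. By boundedness and density, $\langle\phi_n,z\rangle\to0$ for every $z\in Z$.

Let $C\subseteq\mathbb R\times Y$ consist of the points $(u,te_0+z)$, with $t\ge0$ and $z\in Z$, such that for all $n\ge1$,

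$$|\langle\phi_n-\phi_{n+1},z\rangle|\le n^{-3}+nt,\qquad u+\frac1n+nt+n\langle\phi_n,z\rangle\ge0.\tag{3.9}$$

This set is closed and convex, and it contains the origin. Take $f(u,y)=u$, $g(u,y)=y$ and $P=\{0\}$.

When $t=0$, the first inequality gives

$$|\langle\phi_n,z\rangle|\le\sum_{k\ge n}k^{-3}=O(n^{-2}).$$

Letting $n\to\infty$ in the second gives $u\ge0$. In particular, $\mu=0$ and $\mathcal A=C$.

Since $D\subseteq\mathbb R_+e_0+Z$, we have $S\subseteq Z$. The points $(0,\pm i^{-3}e_i)$, $i\ge1$, satisfy (3.9), so $S=Z$. Thus $u\ge0$ on $\mathcal A_S$, and Theorem 3.2 yields $(0,0)\notin\operatorname{qri}\mathcal A_S$.

On the other hand,

$$(-s,\ i^{-1}e_0+s^2e_i)\in C,\qquad0<s\le1,\ i\ge1.\tag{3.10}$$

Indeed, the first inequality in (3.9) has a nonzero left side only for $n=i$, where it reads $s^2\le i^{-3}+1$. The second follows from $1/n+ns^2\ge2s$ when $n\le i$, and from $n/i>1$ when $n>i$.

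If strong duality at infinity held, Theorem 3.4 would give an optimal sequence $(\xi_n)$ bounded on $T\supseteq Z$. Then $|\langle\xi_n,e_i\rangle|\le\kappa$ for some $\kappa$ and all $n,i\ge1$. Insert (3.10) in (3.2), let $i\to\infty$, and then let $n\to\infty$. We get $-s+\kappa s^2\ge0$ for all $s\in(0,1]$, which is impossible. □

**Remark 3.6.** Let $\Lambda$ be a limit (1.5) of an optimal sequence, or a functional as in Theorem 3.2(a). Then $\Lambda$ is odd and $u+\Lambda(y)\ge0$ on $\mathcal A$. Hence $\Lambda\ge0$ on $P$ and $f+\Lambda\circ g\ge\mu$ on $C$. It follows that

$$\mu=\inf_{x\in C}[f(x)+\Lambda(g(x))]=\inf\{f(x):\ x\in C,\ \Lambda(g(x))\le0\},$$

and that $\Lambda(g(\bar x))=0$ at every solution $\bar x$. The additional conclusions of [9, Theorem 3.5] therefore hold for these multipliers too.

## 4 Consequences and comparison with earlier results

We first recover the theorem of [9], with a further equivalent condition in Banach spaces.

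**Corollary 4.1.** *Let $Y$ be a Hausdorff locally convex space, let $\mu$ be finite, and assume (1.3). Then strong duality is equivalent to (1.4). If $Y$ is a Banach space, it is also equivalent to strong duality at infinity, and to the existence of a nonoscillating optimal sequence.*

*Proof.* By (1.3), $M\doteq\overline{\operatorname{cone}}\operatorname{co}(g(C)+P)$ is a subspace, and $\operatorname{co}(g(C)+P)\subseteq D\subseteq M$. Hence $S=M$ and $\mathcal A_S=\mathcal A$. By (3.1), Theorem 3.2(b) is then strong duality. Condition (d) of that theorem is (1.4), since $\mathcal A$ and $\operatorname{co}\mathcal E_\mu$ generate the same closed cone.

A dual solution gives a constant optimal sequence. The remaining implication is the last assertion of Theorem 3.5. □

The next result extends the finite dimensional consequence of [7] recalled in the introduction.

**Corollary 4.2.** *Let $Y$ be a reflexive Banach space and $\mu$ finite. Assume that $\operatorname{cone}(D\cap S)=S$, which is the case if $\dim S<\infty$. Then strong duality at infinity holds if and only if $\mu=\nu$.*

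*Proof.* A dense convex cone in a finite dimensional space is the whole space, which justifies the remark on $\dim S$. Necessity of $\mu=\nu$ is clear.

Assume $\mu=\nu$ and define $\psi(y)\doteq\inf\{u:(u,y)\in\mathcal A_S\}$ for $y\in S$. This function is convex and lower semicontinuous. By (3.1), it is proper and $\psi(0)=0$. Its domain is absorbing in the Banach space $S$, so it is continuous and subdifferentiable at $0$ [21, Chapter 2]. Extending the negative of a subgradient to $Y$ gives Theorem 3.2(b), and Theorem 3.5 applies. □

The following example shows that arbitrarily long countable families are needed in the proof of Theorem 3.4.

**Example 4.3.** Let $\theta\ge1$ be a countable ordinal and let $Y$ be a Hilbert space with orthonormal basis $(e_\alpha)_{\alpha<\theta}$. Identify $Y$ with $\{0\}\times Y$ and put $e_\theta\doteq(1,0)\in\mathbb R\times Y$. Choose a summable family of numbers $c_{\alpha\beta}>0$, and set

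$$C\doteq\{c_{\alpha\beta}(t^2e_\alpha+te_\beta):\ \alpha<\beta\le\theta,\ |t|\le1\}.$$

Let $F$ be the identity and $P=\{0\}$. The set $C$ is compact and only the origin is feasible. Thus $\mu=0$ and $\mathcal A=\overline{\operatorname{co}}\,C+\mathbb R_+e_\theta$.

Let $C_\alpha$ be the set of points of $C$ whose first nonzero coordinate has index $\alpha$. That coordinate is positive, and $\alpha<\theta$. A nonzero point of $\overline{\operatorname{co}}\,C$ is the barycenter of a probability measure on $C$. Since $\theta$ is countable, there is a least $\alpha$ such that this measure charges $C_\alpha$. The first nonzero coordinate of the barycenter then has index $\alpha$ and is positive.

So Theorem 3.2(a) holds with $\lambda_\alpha=e_\alpha$ for $\alpha<\theta$ and $\lambda_\theta=0$. By Theorem 3.5, the problem has strong duality at infinity.

Now let $(\xi_n)$ be any optimal sequence. Put $a_{n,\alpha}=\langle\xi_n,e_\alpha\rangle$ for $\alpha<\theta$, and $a_{n,\theta}=1$. By (3.2),

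$$|a_{n,\beta}|\le t\,a_{n,\alpha}+\frac{\varepsilon_n}{t\,c_{\alpha\beta}},\qquad\alpha<\beta\le\theta,\ \ 0<t\le1.$$

Taking first $\beta=\theta$ and then a general $\beta$, we obtain

$$a_{n,\alpha}\to+\infty,\qquad a_{n,\beta}/a_{n,\alpha}\to0\qquad(\alpha<\beta\le\theta).$$

Every optimal sequence therefore diverges at distinct speeds ordered like $\theta$. In particular, there is no ordinary multiplier. Condition (1.3) fails, so the main theorems of [9] do not apply. Calmness, on which [16] rests, fails too: along a curve with $\beta=\theta$, the ratio $f/\|g\|$ equals $1/t$, which is unbounded below.

**Example 4.4.** A zero duality gap does not suffice in $Y=\ell^2$. Take

$$C=\{x:\ |x_k|\le k^{-2}\ \forall k\},\qquad f(x)=\sum_kx_k,\qquad g(x)=x,\qquad P=\{0\}.$$

Then $q(\xi)=-\sum_kk^{-2}|1+\xi_k|$, so $\nu=\mu=0$ and the dual value is not attained. Since (1.3) holds, Corollary 4.1 shows that every optimal sequence is unbounded both above and below at some point.

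**Example 4.5.** Theorem 3.4 does not extend to all Banach spaces. Take $Y=\mathbb R\times\ell^\infty$, $P=\{0\}$, and let $F$ be the identity on

$$C\doteq\{(u,t,z):\ t\ge0,\ \ u+1/n+nt+z_n\ge0\ \ \forall n\ge1\}.$$

Then $\mu=0$ and $\mathcal A=C$. The functionals $(t,z)\mapsto nt+z_n$ form a nonoscillating optimal sequence.

Suppose that $u+st+\langle\phi,z\rangle\ge-\varepsilon$ on $C$. Testing with $(0,0,z)$ for $z\ge0$, and with $(-c,0,c\mathbf 1)$ for $c\in\mathbb R$, gives $\phi\ge0$ and $\langle\phi,\mathbf 1\rangle=1$. Testing with $(0,t,-kt\chi_{[k,\infty)})$ for large $t$, and with $(0,0,-\chi_{\{k\}}/k)$, gives

$$\langle\phi,\chi_{[k,\infty)}\rangle\le s/k,\qquad\langle\phi,\chi_{\{k\}}\rangle\le k\varepsilon.$$

Thus $\phi$ is a probability vector in $\ell^1$. An optimal sequence satisfying (1.5) would give a weakly Cauchy sequence of such vectors whose coordinates tend to zero. This contradicts Schur's theorem that weakly Cauchy sequences in $\ell^1$ converge in norm.

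## 5 Strong duality at infinity for a nonconvex variational problem

Let $U$ be a compact metric space and $Y$ a separable reflexive Banach space. Let $F_0=(f_0,g_0):[0,1]\times U\to\mathbb R\times Y$ be measurable in $t$, continuous on $U$, and bounded in norm by an integrable function of $t$. With $C$ the set of measurable maps $z:[0,1]\to U$, consider

$$\inf\left\{\int_0^1f_0(t,z(t))\,dt:\ z\in C,\ \int_0^1g_0(t,z(t))\,dt\in-P\right\}.\tag{5.1}$$

Corollary 5.5 of [9] treats finitely many constraints under a Slater condition, with unbounded controls. Here the control set is compact, no Slater condition is imposed, and $Y$ may be infinite dimensional.

We use standard facts on the set $\mathcal R$ of relaxed controls, that is, measurable maps from $[0,1]$ to the probability measures on $U$ [20, Chapter IV], [6, Chapter IV]. The set $\mathcal R$ is convex and weak* compact in the dual of $L^1([0,1];C(U))$. The ordinary controls are dense in $\mathcal R$ and are its extreme points. Integration extends $F$ to an affine map $\widetilde F=(\tilde f,\tilde g)$ on $\mathcal R$, continuous into the weak topology.

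We also use Lyapunov's theorem: a nonatomic vector measure with values in a finite dimensional space has convex range. Its combination with extreme point arguments is classical; see [15].

**Theorem 5.1.** *Under the above assumptions, suppose that (5.1) is feasible and that its Slater subspace $S$ is finite dimensional. Then (5.1) has a solution and has strong duality at infinity.*

*Proof.* The value $\mu$ is finite, and $\widetilde F(\mathcal R)=\overline{\operatorname{co}}\,F(C)$ is weakly compact. Therefore

$$\mathcal A=\widetilde F(\mathcal R)-\mu(1,0)+(\mathbb R_+\times P),\qquad D=\tilde g(\mathcal R)+P.\tag{5.2}$$

Induction along the family of Lemma 2.2 shows that

$$y_1,y_2\in D,\quad a_1,a_2>0,\quad a_1y_1+a_2y_2\in S\quad\Longrightarrow\quad y_1,y_2\in S.\tag{5.3}$$

Hence $\mathcal R_S\doteq\{\sigma\in\mathcal R:\tilde g(\sigma)\in S\}$ is a compact face of $\mathcal R$. Since $P\subseteq D$, (5.3) also shows that $\mathcal R_S$ contains every $\sigma$ with $\tilde g(\sigma)\in-P$.

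Put $C_S\doteq C\cap\mathcal R_S$. For $z_0,z_1\in C_S$ and a measurable set $E\subseteq[0,1]$, let $z_E$ equal $z_1$ on $E$ and $z_0$ elsewhere. Then

$$g(z_E)+g(z_{[0,1]\setminus E})=g(z_0)+g(z_1)\in S,$$

so $z_E\in C_S$ by (5.3). The nonatomic measure $E\mapsto F(z_E)-F(z_0)$ thus takes its values in the finite dimensional space $\mathbb R\times S$. By Lyapunov's theorem, $F(C_S)$ is convex.

By the Krein–Milman theorem, each extreme point of $\widetilde F(\mathcal R_S)$ is the image of an extreme point of the face $\mathcal R_S$, and so belongs to $F(C_S)$. A finite dimensional compact convex set is the convex hull of its extreme points. Hence $\widetilde F(\mathcal R_S)=F(C_S)$.

In view of (5.2), each point $(u,0)\in\mathcal A$ now yields a feasible $z\in C$ with $f(z)\le\mu+u$. The case $u=0$ gives a solution, and $u<0$ is impossible. So the convex cone $\operatorname{cone}\mathcal A_S$ contains $(1,0)$ but not $(-1,0)$. As this cone is finite dimensional, its closure is not a subspace. Theorem 3.5 completes the proof. □

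The hypothesis on $S$ is automatic for finitely many constraints. For an infinite dimensional instance, take $Y=\ell^2\times\mathbb R^m$ and $P=\ell^2_+\times Q$, with $Q$ a closed convex cone. Suppose that the first nonzero $\ell^2$-coordinate of $g_0(t,v)$, when there is one, is always positive. By (5.2), the points of $D$ have the same property. The coordinate functionals of $\ell^2$ then vanish on $S$ one after another, so $S\subseteq\{0\}\times\mathbb R^m$.
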